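# DF-Sync: A Drift-Free and Outlier-Robust Algorithm for Synchronization over the Special Euclidean Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronization over SE(3), the estimation problem behind pose-graph SLAM, asks for $n$ poses given noisy measurements of their relative transforms. Certifiable algorithms such as SE-Sync compute its maximum-likelihood estimate, but do not guarantee that the map stays accurate as it grows. We prove that drift can be eliminated in polynomial time, at fixed noise and in the presence of outliers. Consider any locally connected pose graph that fills a convex three-dimensional region, with noise $\sigma$ and a fraction $q$ of random outliers, both below a constant. Our estimator recovers every position and orientation with mean squared error $O(\sigma^2+q)$, independently of $n$. The dependence on $\sigma$ is optimal. On the cube benchmark of SE-Sync, the error remains bounded at small fixed noise even when *any* fraction $q<1$ of the loop closures is false. Maximum likelihood is not drift-free even without outliers: it dilates the cube by an explicit factor, and its mean squared error is at least of order $\sigma^4n^{2/3}$.

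## 1 Introduction

### 1.1 Motivation

Errors accumulate when relative poses are composed along a trajectory, and loop closures are collected to stop this drift. The basic statistical question is whether they can stop it completely. Suppose that the sensor is fixed, that each pose takes part in a bounded number of short-range measurements, and that some of these are outliers. Can every pose be located with an error that stays bounded as the map grows?

Rosen, Carlone, Bandeira and Leonard [1] showed that the maximum-likelihood estimate (MLE) can be computed and certified when the noise is small enough. They closed by suggesting that the linear observation model behind their relaxation might also give estimators that are provably robust to outliers and statistically efficient. We reach a size-independent form of this goal, with a different estimator.

The main obstacle is bias. No single orientation can be estimated to better than constant accuracy, and orientations enter the positions nonlinearly. Any constant bias per step produces an error proportional to the diameter of the map. The same applies to bias caused by outliers that escape rejection.

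### 1.2 Related work

Two size-independent results are closest to ours. Barooah and Hespanha [2] proved that *translation* synchronization has bounded error on three-dimensional graphs. That problem is linear, and corresponds to known orientations. Abbe et al. [3] proved that *compact* groups can be synchronized on $\mathbb Z^3$ at constant noise, by averaging over the unpredictable paths of Benjamini, Pemantle and Peres [4]. Neither result controls positions when orientations are unknown. Knuth and Barooah [5] analyzed the bias and variance of positions along a single chain.

The guarantees for SE($d$) in [1, 6, 7, 8] are perturbation bounds in terms of a global noise matrix. They do not give bounded position error on growing sparse maps at fixed noise. Robust methods with recovery guarantees exist for rotations on random graphs [9], and robust convex or certifiable methods exist for pose graphs [10, 11]. We know of no earlier size-independent bound on position error for SE(3), with or without outliers. The MLE is usually justified by classical asymptotics [12], but these can fail when the number of parameters grows with the data [13].

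Several of our tools are borrowed. Path averaging comes from [3], and our paths adapt the multiscale walks of Häggström and Mossel [14]. Bias reduction by evaluating a local polynomial expansion on independent samples follows Koltchinskii and Li [15]. Stitching local point clouds is standard in sensor localization [16], and averaging along segments is a standard route to Korn-type inequalities.

### 1.3 Contribution

- We give a polynomial-time estimator, *DF-Sync*, whose error on solid three-dimensional maps is independent of their size (Theorem 1). It needs only a calibration condition and moment bounds on the noise. In the Langevin–Gaussian model it attains the minimax rate and tolerates a constant fraction of outliers (Corollary 2).
- We show that any positive density of correct loop closures removes drift on the cube benchmark of [1], however many false ones accompany them (Theorem 7).
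- We show that the MLE, and every SE-Sync output with a small enough certified gap, drifts linearly on the cube (Theorem 8).

Our constants are very large. The results establish what is achievable in polynomial time, and we do not propose DF-Sync as a practical solver.

## 2 Problem formulation

### 2.1 Notation and mathematical preliminaries

**Norms and constants:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. Constants $C,c>0$ depend only on the parameter $\Lambda$ below, unless stated otherwise. Pseudometrics $d,d'$ are *$\Lambda$-comparable* if $d\le\Lambda(d'+1)$ and $d'\le\Lambda(d+1)$. Running time counts real arithmetic operations and singular value decompositions.

**Rigid motions:** A pose $x=(t,R)\in\mathrm{SE}(3)$ acts by $y\mapsto t+Ry$, and $|x-x'|^2=|t-t'|^2+|R-R'|^2$. An *isometry* allows $R\in\mathrm O(3)$. An *infinitesimal rigid motion* is an affine map with skew-symmetric linear part. The law $\mathrm{Langevin}(\kappa)$ has density proportional to $\exp(\kappa\operatorname{tr}N)$ on SO(3). It is invariant under conjugation, so its mean is $\lambda I$ for a scalar $\lambda$. Moreover $\mathbb E|N-I|^2=6(1-\lambda)=O(1/\kappa)$.

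**Point clouds:** A cloud in $\mathbb R^3$ is *thick* if it has at most $C$ points, has diameter at most $C$, and lies in no slab of width 1. We use four facts.

- **(F1)** An affine map of size at most $\eta$ on a thick cloud has linear part of size at most $C\eta$.
- **(F2)** Given all squared distances of a thick cloud with errors at most $\eta$, classical multidimensional scaling returns a cloud within $C\eta$ of an isometric copy.
- **(F3)** A displacement $u$ of a thick cloud $(p_a)$ is within $C\max_{a,a'}|\langle p_a-p_{a'},u_a-u_{a'}\rangle|$ of an infinitesimal rigid motion.
- **(F4)** Suppose two clouds are within $\eta$ of $gP$ and $g'P$, where $P$ is thick and $g,g'$ are isometries. If the isometry $g''$ best aligns the second cloud to the first in least squares, then $|g''g'-g|\le C\eta$ on $P$.

The centered coordinate matrix $P$ of a thick cloud has third singular value $\sigma_3(P)\ge2^{-1/2}$, which gives (F1). For (F2), double centering and truncation to rank three give a matrix $UU^{\mathsf T}$ within $C\eta$ of $PP^{\mathsf T}$. Then apply [17, Lemma 5.4]:
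$$\min_{O\in \mathrm O(3)}|U-PO|^2\le\frac{|UU^{\mathsf T}-PP^{\mathsf T}|^2}{2(\sqrt2-1)\sigma_3(P)^2}.$$
Applying (F2) to the squared distances of $p+\epsilon u$ and letting $\epsilon\to0$ gives (F3). For (F4), compare $g''$ with the alignment $gg'^{-1}$.

### 2.2 The drift-free synchronization problem

Let $x_i=(t_i,R_i)$, $1\le i\le n$, be the true poses. Measurements are grouped into *patches*. A patch is a set of poses together with data about their relative transforms, and different patches have independent data. In an ordinary pose graph the patches are the edges. A *chain* is a sequence of patches in which consecutive members share a pose. Let $\operatorname{dist}(i,j)$ be the least number of patches in a chain joining $i$ to $j$.

The map is **$\Lambda$-solid** if it comes with a *chart* $z_1,\dots,z_n\in[0,s]^3$ such that:

- **(S1)** every point of $[0,s]^3$ is within $\Lambda$ of some $z_i$;
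- **(S2)** $\operatorname{dist}(i,j)$ and $|z_i-z_j|$ are $\Lambda$-comparable;
- **(S3)** $|t_i-t_j|$ and $|z_i-z_j|$ are $\Lambda$-comparable;
- **(S4)** every point of the convex hull of the $t_i$ is within $\Lambda$ of some $t_i$.

The estimator knows $\Lambda$ and the chart. On a lattice graph the chart is just the vertex index. It determines distances only up to a constant factor. The positions need not be smooth or statistically homogeneous, and the orientations are arbitrary.

Our basic noise model is that of [1], with outliers added. Write $x_i^{-1}x_j=(t_{ij},R_{ij})$. With probability $1-q_{ij}$, edge $(i,j)$ reports
$$\tilde t_{ij}=t_{ij}+\mathcal N(0,\tau_{ij}^{-1}I),\qquad \tilde R_{ij}=R_{ij}N_{ij},\quad N_{ij}\sim\mathrm{Langevin}(\kappa_{ij}),\tag{1}$$
with independent noises. Otherwise it reports an *outlier*: a uniform rotation and an independent translation, uniform in a centered ball of radius at most $\Lambda$. These laws are known, but the set of outliers is not.

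**Problem 1 (Drift-free synchronization).** An estimate $\hat x\in\mathrm{SE}(3)^n$ has *error at most $E$* if there is a random $g\in\mathrm{SE}(3)$ such that
$$\mathbb E\,|\hat x_i-gx_i|^2\le E\qquad\text{for every }i.$$
Find an estimator whose error is bounded independently of $n$.

In particular, such an estimator recovers every distance $|t_i-t_j|$, however long, with mean squared error at most $4E$.

## 3 Forming the linear observation model

We use the classical conformal representation of SE(3),
$$\rho(t,R)=\begin{pmatrix}1&t^{\mathsf T}R&|t|^2/2\\0&R&t\\0&0&1\end{pmatrix},\qquad\rho(xx')=\rho(x)\rho(x').$$
Let $\mathcal U$ be the set of all $5\times5$ matrices of this block triangular shape whose first and last diagonal entries are 1. It is closed under products. The *corner* (upper right) entry of $\rho(x_i^{-1}x_j)$ is $|t_i-t_j|^2/2$. A product of independent unbiased estimates of $\rho$ therefore gives an unbiased estimate of a squared distance.

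**Problem 2 (Linear observation model).** For each patch and each ordered pair of its poses, we observe $Z_{ij}\in\mathcal U$ with
$$\mathbb EZ_{ij}=\rho(x_i^{-1}x_j),\qquad\mathbb E[\zeta^2+\zeta^{28}]\le\nu^2,\quad\text{where }\zeta=|Z_{ij}-\mathbb EZ_{ij}|.\tag{2}$$
Observations within one patch may be dependent. Solve Problem 1 from these data.

**Theorem 1 (Drift-free synchronization).** *For every $\Lambda$ there are constants $\nu_0,C>0$ and a polynomial-time algorithm with the following property. On every $\Lambda$-solid instance of Problem 2 with $\nu\le\nu_0$, its error is at most $C\nu^2$.*

We prove this in Section 4.

**Corollary 2.** *Consider model (1) on a $\Lambda$-solid pose graph, with $\kappa_{ij},\tau_{ij}\ge\sigma^{-2}$ and $q_{ij}\le q$. If $\sigma^2+q\le c$, then a polynomial-time estimator has error at most $C(\sigma^2+q)$.*

*Proof.* Drop the subscripts, and let $m$ be the second moment of an outlier's translation. Start from $\rho(\tilde t,\tilde R)$. Divide the blocks $\tilde R$ and $\tilde t^{\mathsf T}\tilde R$ by $(1-q)\lambda$, and divide the block $\tilde t$ by $1-q$. Replace $|\tilde t|^2$ by $(|\tilde t|^2-qm)/(1-q)-3/\tau$. The result is unbiased. True relative translations are bounded by (S2) and (S3), so (2) holds with $\nu^2\le C(\sigma^2+q)$. The reversed edge is covered too, because the entries of $\rho(x^{-1})$ are a signed permutation of those of $\rho(x)$. ∎

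The rate $\sigma^2$ is optimal. On the unit lattice with $\tau=\sigma^{-2}$, move one pose by $\sigma$ towards a neighbor. A distance changes by $\sigma$, while the two laws of the data have Kullback–Leibler divergence at most 3. By Le Cam's two-point bound, every estimator has error at least $c\sigma^2$ on one of the two maps.

Some knowledge of the outlier law is also necessary. Stretching this lattice by the factor $1+q\sigma$ along one axis changes each edge law by at most $q$ in total variation. Arbitrary contamination at rate $q$ can then make the two maps indistinguishable, which forces linear drift.

## 4 The DF-Sync algorithm

It is enough to estimate distances between the centroids of nearby regions of side $r$ with error $r^{-c}$, because these errors are summable over dyadic scales. Path averaging is unbiased but far too noisy for this. Averaging through the rigidity of the map reduces noise quickly, but is nonlinear and hence biased. We use path averaging up to scale $r^{3/7}$ and rigidity from there to $r$. Independent copies of the data cancel the bias of the second stage.

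If $s\le C$, products along shortest chains from one root pose, followed by projection to SO(3), already prove Theorem 1. We therefore assume that $s$ is large.

### 4.1 Splitting the measurements

Let $K$ be an absolute constant, to be fixed in Proposition 6. Appendix A proves the following.

**Lemma 3 (Cells).** *One can construct in polynomial time a box $\mathbb B=\{0,\dots,S-1\}^3$, with $S$ a power of two and $cs\le S\le s$, and disjoint families of patches $\mathcal C_{v,k}$, for $v\in\mathbb B$ and $0\le k\le K$, such that:*

1. *any two poses of $\mathcal C_{v,k}$ are joined within it by a chain of length at most $C$, and their chart points are within $C$ of $(s/S)v$;*
2. *for $k\ge1$, $\mathcal C_{v,k}$ shares a pose with $\mathcal C_{v,0}$, and with $\mathcal C_{v',k}$ for each $v'$ adjacent to $v$.*

We call these families *cells*. A shortest chain within a cell repeats no patch. Multiplying along it gives, for any two poses of the cell, a *cell matrix* that satisfies (2) with $C\nu$ in place of $\nu$. Different cells are independent.

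Choose one pose of $\mathcal C_{v,0}$ as a *landmark*, and let $y_v$ be its position. Let $\pi=\pi_{v,k}$ be a pose shared by $\mathcal C_{v,0}$ and $\mathcal C_{v,k}$. Let $d_{v,k}$ be the translation block of the matrix from $\pi$ to the landmark in $\mathcal C_{v,0}$. Define the *virtual landmark*
$$y^k_v=t_\pi+R_\pi d_{v,k}.$$
The errors $y_v^k-y_v$ are centered and independent across $v$. Their second and 28th moments are at most $C\nu^2$. Let $\mathcal F_0$ denote the data of all the cells $\mathcal C_{v,0}$.

Partition $\mathbb B$ into dyadic cubes of side $\ell$, indexed by integer vectors $a$. For the cube $A$ with index $a$, let $c_A$ be the centroid of its landmarks and put $p_a=c_A/\ell$. Conditions (S1)–(S4) give, uniformly in $\ell$:

- **(G)** $|p_a-p_{a'}|$ and $|a-a'|$ are $C$-comparable, and every point of the convex hull of the $p_a$ is within $C$ of one of them.

A unit ball thus contains at most $C$ of the $p_a$. A slab of width 2 therefore contains at most $Ch^2$ of the points of an index cube of side $h/2$. Fix a power of two $h$ so large that no such slab contains all $h^3/8$ of them. Call an index cube of side $h$ a *block*. Blocks and their half-size subcubes give thick clouds, even after each point is moved by $1/2$.

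Two cubes $A,B$ of side $\ell\le S/h$ are *neighbors* if their indices lie in a common block. For neighbors, put
$$\theta_{AB}=\frac{|c_A-c_B|^2}{\ell^2}=-\frac1{2\ell^2}\sum_{u,v}\omega_u\omega_v|y_u-y_v|^2,\qquad\omega=\frac{1_A-1_B}{\ell^3}.\tag{3}$$
Define $\theta^k_{AB}$ in the same way from the virtual landmarks $y^k_v$.

### 4.2 Estimating distances between centroids

**Exploiting linearity:** We estimate each squared distance in (3) by an average of matrix products over lattice paths. Appendix B proves the following.

**Lemma 4 (Unbiased estimates).** *Let $\nu\le\nu_0$ and $k\ge1$, and let $A,B$ be neighbors of side $\ell$. One can compute in polynomial time an estimate $X^k_{AB}$ that uses only cells $\mathcal C_{v,0},\mathcal C_{v,k}$ with $v$ within $C\ell$ of $A$. Whenever $|y_v^k-y_v|\le\ell$ on $A\cup B$, it satisfies*
$$\mathbb E[X^k_{AB}\mid\mathcal F_0]=\theta^k_{AB},\qquad\operatorname{Var}[X^k_{AB}\mid\mathcal F_0]\le C\nu^2\ell^{-4/5}.$$

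**Exploiting rigidity:** An *array at scale $\ell$* contains one estimate for each pair of neighbors of side $\ell$. It is *local* if entries whose cubes are more than $C\ell$ apart are independent. An estimate $X$ of $\theta$ has *accuracy* $(\mu,\beta)$ if
$$|\mathbb EX-\theta|\le\beta,\qquad\|X-\theta\|_{L^2}\le\mu+\beta.$$

Let $b$ be a power of two, and let $A,B$ be neighbors of side $b\ell$. Regard them as sets of indices at scale $\ell$. The *window* $W$ is the box of indices within sup-distance $Cb$ of $A$. We take $C$ so large that all indices supplied by (G) for points of the convex hull of $(p_a)_{a\in A\cup B}$ lie in $W$.

For a cloud $u$ indexed by $W$, define the quadratic maps
$$\Phi(u)=\big(|u_a-u_{a'}|^2\big)_{a,a'\text{ neighbors}},\qquad H(u)=b^{-2}\Big|b^{-3}\sum_{a\in A}u_a-b^{-3}\sum_{a\in B}u_a\Big|^2.$$
An array estimates $\Phi(p)$, and we want $\theta_{AB}=H(p)$.

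> **Algorithm 1** (Coarsening)
>
> **Input:** 551 arrays at scale $\ell$, restricted to $W$. **Output:** an estimate of $\theta_{AB}$.
>
> 1. Take the entrywise median of 39 arrays. Reconstruct each block by (F2), and align the blocks by (F4) along a breadth-first tree of unit shifts. Read each point from one block containing it, to obtain a *pilot* cloud $\hat p$.
> 2. Let $J=D\Phi(\hat p)$. If an entry of $\Phi(\hat p)$ exceeds $C$, or the pseudoinverse has $\|J^\dagger\|>Cb^4$, return 0.
> 3. Define polynomials $U_0=0$ and $U_{j+1}(X)=J^\dagger\big(X-\Phi(\hat p)-\Phi(U_j(X))\big)$. Put $f(X)=H(\hat p+U_9(X))$.
> 4. Using the remaining $d=512$ arrays $X^1,\dots,X^d$, return
> $$\hat f=\frac1{d!}\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}|I|^d\,f\Big(\frac1{|I|}\sum_{i\in I}X^i\Big).$$

The polynomial $f$ has degree at most $d$. Step 4 evaluates its polar form [18], the symmetric multi-affine function that equals $f$ on the diagonal. On independent arguments, the polar form commutes with expectation. Appendix C proves the following.

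**Lemma 5 (Coarsening).** *There is an absolute integer $m_0$ with the following property. Let $b\ge C$ and $\varepsilon\le b^{-m_0}$. Suppose that the 551 arrays are independent and local, and that each entry $X$ in the window has accuracy $(\mu,\beta_X)$ with $\mu+\beta_X\le\varepsilon$. Let $\bar\beta$ be the root mean square of the $\beta_X$. Then the output of Algorithm 1 has accuracy*
$$\big(Cb^{-3/2}\mu,\ \ C\bar\beta+C\varepsilon^7\mu\big).$$

**Proposition 6.** *For all neighbors $A,B$ of side $r\le S/h$, one can compute in polynomial time, from data within distance $Cr$ of $A$, an estimate satisfying*
$$\|\hat\theta_{AB}-\theta_{AB}\|_{L^2}\le C\nu\,r^{-36/35}.$$

*Proof.* For $r\le C$, use (3) with products along shortest chains between landmarks.

For larger $r$, put $K=551^{4m_0}$. Let $b$ be the largest power of two with $b^{m_0}\le r^{1/7}$, and put $\ell=r/b^{4m_0}$. Then $r^{3/7}\le\ell\le Cr^{3/7}$, and $\varepsilon=\ell^{-1/3}$ satisfies $\varepsilon\le b^{-m_0}$. Start with the $K$ arrays of Lemma 4. Apply Algorithm 1 for $4m_0$ rounds, each time to disjoint groups of 551 arrays. One array at scale $r$ remains. Clip its entries to an interval $[0,C]$ containing all true values.

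Condition on $\mathcal F_0$. In every round the arrays are then independent and local. Let $\mathcal G$ be the event that $|y_v^k-y_v|\le\ell^{1/2}$ for all $k$ and all of the $O(r^3)$ sites $v$ involved. By Markov's inequality,
$$\mathbb P(\mathcal G^c)\le Cr^3\nu^2\ell^{-14}\le C\nu^2r^{-3}.$$
On $\mathcal G$, the initial entries have conditional accuracy $(\mu,\beta_X)$ with $\mu=C\nu\ell^{-2/5}$ and $\beta_X=|\theta^k-\theta|$. The shift of a centroid is an average of $\ell^3$ independent centered errors, so
$$\beta_X1_{\mathcal G}\le C\ell^{-1/2},\qquad\|\beta_X1_{\mathcal G}\|_{L^2}\le C\nu\ell^{-5/2}.\tag{4}$$

Lemma 5 preserves both bounds in (4) up to constants, since $\varepsilon^7\mu\le C\nu\ell^{-5/2}$. The number of rounds is constant, so its hypothesis $\mu+\beta_X\le\varepsilon$ holds in every round once $r$ is large. Hence
$$\|(\hat\theta_{AB}-\theta_{AB})1_{\mathcal G}\|_{L^2}\le C\nu\ell^{-2/5}(\ell/r)^{3/2}+C\nu\ell^{-5/2}\le C\nu r^{-36/35}.$$
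Because of the clipping, $\mathcal G^c$ contributes at most $C\nu r^{-3/2}$. ∎

### 4.3 The complete algorithm

For a dyadic cube $Q$ of side $hr$, put $r_Q=r$, and let $P_Q$ be the cloud of centroids of its subcubes of side $r$. These cubes $Q$ form a tree with root $\mathbb B$. At a leaf, $r_Q=1$ and $P_Q$ consists of landmarks.

> **Algorithm 2** (DF-Sync)
>
> **Input:** an instance of Problem 2. **Output:** $\hat x\in\mathrm{SE}(3)^n$.
>
> 1. Compute the estimates of Proposition 6, and reconstruct every $P_Q$ by (F2).
> 2. Descend the tree. Averaging a child's points in groups of eight estimates one octant of its parent's cloud. Use this to align the child to the parent.
> 3. For each pose $i$, choose a leaf within distance $C$. Measure that leaf's landmarks in the frame of $i$, along shortest chains. Let $\check x_i$ be the isometry that best aligns these measurements to the placed cloud.
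> 4. Take one landmark pose from each leaf. If most of their $\check x_i$ reverse orientation, reflect the whole map. Replace any remaining improper linear part by $I$.

*Proof of Theorem 1.* The cloud $P_Q/r_Q$ is thick. By (F2) and Proposition 6, the placed cloud is within $\eta_Q$ of $g_QP_Q$ for some isometry $g_Q$, where
$$\|\eta_Q\|_{L^2}\le C\nu r_Q^{-1/35}.$$
The variable $\eta_Q$ depends only on data within $Cr_Q$ of $Q$.

Let $Q'$ be a child of $Q$. By (F4) and (F1), $g_Q$ and $g_{Q'}$ differ by at most $C(\eta_Q+\eta_{Q'})$ within distance $Cr_Q$ of $P_Q$. Their linear parts differ by at most $C(\eta_Q+\eta_{Q'})/r_Q$.

Let $g=g_{\mathbb B}$, with linear part $G$. Let $e_i$ be the measurement error in step 3, so that $\|e_i\|_{L^2}\le C\nu$. Summing over the leaf chosen for $i$ and its ancestors gives
$$|\check t_i-gt_i|\le C\Big(e_i+\sum_Q\eta_Q\Big),\qquad|\check R_i-GR_i|\le C\Big(e_i+\sum_Q\eta_Q/r_Q\Big).\tag{5}$$
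Both right sides have $L^2$ norm at most $C\nu$, since the sums are geometric. This gives the required bound on the event that the vote in step 4 finds $\det G$.

Orthogonal matrices with opposite determinants are at distance at least 2. The vote can therefore fail only if the average $F$, over the voters, of the second right side of (5) is at least 1. For small $\nu_0$ we have $\mathbb EF\le C\nu\le1/2$. Scale $r$ contributes to $F$ an average of at least $c(S/r)^3$ variables, each dependent on boundedly many others. Thus
$$\sqrt{\operatorname{Var}F}\le C\nu\sum_{r\text{ dyadic},\ r\le S}r^{-36/35}(r/S)^{3/2}\le C\nu/S.$$
By Chebyshev's inequality, the vote fails with probability at most $C\nu^2S^{-2}$. In that case, replace the improper global isometry by a proper one that agrees with it at $t_1$. This adds at most $CS$ to each error, and hence at most $C\nu^2$ to each mean squared error. ∎

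## 5 The cube benchmark

The simulations in [1] use poses indexed by $\{1,\dots,s\}^3$, with odometry along a rectilinear trajectory and randomly available loop closures. We analyze this setting with $z_i=i$, possible edges $(i,i+e_a)$ for $a=1,2,3$, and common precisions $\kappa,\tau$.

### 5.1 Any fraction of false loop closures

Let the trajectory sweep the lattice row by row, so that all edges in direction $e_1$ are odometry and are inliers. Each other edge is independently a correct loop closure with probability $p$. Otherwise it is absent or an outlier. If loop closures are available with probability $p_{LC}$ and false with probability $q$, then $p=p_{LC}(1-q)$. Odometry edges between rows can be thinned to fit this description.

**Theorem 7.** *For all $\Lambda$, $p\in(0,1)$ and $E>0$ there are $\sigma_0>0$ and $s_0$ with the following property. If $\kappa,\tau\ge\sigma_0^{-2}$ and $s\ge s_0$, then a polynomial-time estimator has error at most $E$ on every configuration satisfying (S3) and (S4).*

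The estimator uses finitely many calibration constants, which depend on the noise parameters but not on the map.

*Proof.* We reject outliers within bounded patches, and then remove the resulting bias exactly by symmetry. First fill absent edges with simulated outliers.

**Patches.** Fix a large even $L$. Cut the first coordinate into at least two intervals of length between $L$ and $2L$, with consecutive intervals sharing an endpoint. Tile the other two coordinates by $L\times L$ squares, truncated at the boundary. Shift the tiling by $(L/2,L/2)$ on alternate intervals.

A patch is an interval times a tile. Its data are its odometry edges and its *rungs*, the transverse edges lying strictly inside the interval. Different patches have disjoint data. Adjacent tiles of one tiling meet a common tile of the other. Hence, in units of $L$, the map is $\Lambda'$-solid with $\Lambda'$ independent of $L$.

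**Selection.** Two rungs between the same rows are *consistent* if the measured rotation around the loop they form is within $\sigma_0^{1/2}$ of $I$. For each pair of adjacent rows in the patch, select the first rung that has a consistent partner. The patch *fails* if some pair has none. Otherwise, the list $\mathcal P$ of selected rungs, together with the odometry, determines a simple path between any two poses of the patch by a fixed rule.

Let $\sigma_0\to0$ with $L$ fixed. With probability tending to one, the consistent pairs are exactly the pairs of correct rungs. The failure probability $\delta$ therefore has limit at most
$$\delta_L=2L^2\,\mathbb P\big(\mathrm{Bin}(L-1,p)\le1\big).$$
Every possible list $\mathcal P$ has positive limiting probability. Given $\mathcal P$, all selected rungs are correct with probability tending to one.

**Calibration.** Let the selected path from $i$ to $j$ have edges $f$, with tails $o(f)$, relative translations $t_f$ and traversal signs $s_f$. The nonconstant blocks of $\rho(x_i^{-1}x_j)$ are, up to transposition,
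$$R_{ij},\quad\sum_fs_fR_{i,o(f)}t_f,\quad\sum_fs_fR_{j,o(f)}t_f,\quad\frac12\sum_{f,f'}s_fs_{f'}\,t_f^{\mathsf T}R_{o(f),o(f')}t_{f'}.$$
In each term, replace $t_f$ by $\tilde t_f$, and $R_{ab}$ by the product $\tilde R_{ab}$ of measured rotations along the path.

For an edge $(a,b)$, put $M_{ab}=R_a\tilde R_{ab}R_b^{\mathsf T}$. The joint law of these matrices and the inlier indicators does not depend on the true poses. It is invariant under simultaneous conjugation by SO(3), and $\mathcal P$ is a conjugation-invariant function of the $M_{ab}$. Only scalar matrices commute with SO(3). Hence, for any product $\iota$ of inlier indicators and any $a,b$ on the path,
$$\mathbb E[\iota\tilde R_{ab}\mid\mathcal P]=\gamma R_{ab},$$
where the scalar $\gamma$ does not depend on the true poses and tends to 1 as $\sigma_0\to0$.

Given the rotation data and the indicators, the $\tilde t_f$ are independent. Their means are $t_f$ for inliers and 0 for outliers. So dividing each term by its scalar $\gamma$ makes it conditionally unbiased, apart from the terms $|\tilde t_f|^2$. Those are corrected as in Corollary 2, using the conditional outlier probability.

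Finally, divide the four blocks by $1-\delta$, and set them to zero if the patch fails. The resulting $Z_{ij}$ is exactly unbiased.

**Error.** In units of $L$, the true blocks are bounded by $C$. On success, the calibrated terms converge in probability to the true ones as $\sigma_0\to0$, and all their moments stay bounded. So (2) holds with $\nu^2\le C\delta_L$ for small $\sigma_0$. For large $L$, Theorem 1 applies and gives error at most $CL^2\delta_L$ in the original units. Since $\delta_L$ decays exponentially, it remains to choose $L$ large and then $\sigma_0$ small. ∎

### 5.2 Comparison with maximum likelihood

Now take the most favorable case: $t_i=i$, all edges are present, and there are no outliers. The MLE minimizes
$$\sum_{(i,j)}\kappa|\hat R_j-\hat R_i\tilde R_{ij}|^2+\tau|\hat t_j-\hat t_i-\hat R_i\tilde t_{ij}|^2.\tag{6}$$
Put
$$\alpha=\frac16\int_{[-\pi,\pi]^3}\frac{1}{\tau+\kappa\sum_{a}(2-2\cos\vartheta_a)}\,\frac{d\vartheta}{(2\pi)^3}.$$

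**Theorem 8 (The MLE dilates the map).** *Let $\tau=\sigma^{-2}$ and $\kappa=k\tau$, with $k>0$ fixed. For every $\delta\in(0,1)$ there are $\sigma_0,\epsilon_0>0$ such that, for $\sigma\le\sigma_0$ and all sufficiently large $s$, the following holds with probability at least $1-\delta$. Every $\hat x$ whose cost (6) is within a factor $1+\epsilon_0$ of the minimum, and whose translations are optimal for its rotations, satisfies*
$$\min_{g\in\mathrm{SE}(3)}\Big(\frac1n\sum_i|\hat t_i-gt_i|^2\Big)^{1/2}\ge(1-\delta)\frac{\alpha s}2.$$

The proof is in Appendix D. SE-Sync returns optimal translations for its rotations, so the theorem covers each of its outputs with certified relative gap at most $\epsilon_0$. Since $\alpha$ is of order $\sigma^2$, their mean squared error is at least of order $\sigma^4n^{2/3}$. That of DF-Sync is $O(\sigma^2)$. At the default precisions of [1], the formula gives $\alpha\approx10^{-3}$, so the effect would not be visible on small cubes.

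## 6 Conclusion

On solid three-dimensional maps, short-range measurements of fixed accuracy determine every pose to bounded error, and an estimate with this accuracy can be computed in polynomial time. This remains true with random outliers, even when they make up nearly all loop closures. Exact optimization of the likelihood does not give such a guarantee.

Our argument needs a known noise law, a coarse chart and a convex mapped region, and it does not treat planar or thin maps. It would be useful to find a practical correction to SE-Sync with the same guarantee.

## A Proof of Lemma 3

Put $M=2K+2$. Choose the power of two $S$ so that the spacing $g=s/(MS)$ lies in $[g_0,2g_0)$, where $g_0$ is a large constant. For each *site* $w\in\{0,\dots,MS-1\}^3$, choose a pose $i(w)$ whose chart point is within $\Lambda$ of $gw$.

By (S1) and (S2), the poses of adjacent sites are joined by a chain of at most $Cg$ patches that stays within a distance $C_1(\Lambda)$ of the corresponding segment in the chart. Call this chain a *wire*. For large $g_0$, a patch common to two wires lies within $3C_1$ of a common endpoint $gw$. Its poses are then within chain distance $C_2(\Lambda)$ of $i(w)$.

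The *hub* of $w$ consists of all patches containing a pose within chain distance $C_2$ of $i(w)$. For large $g_0$, the hubs are disjoint, and each meets only the wires incident to its site.

On the wire from $w$ to $w+e_a$, find the first patch in the hub of $w+e_a$, and the last preceding patch in the hub of $w$. Assign the patches strictly between these to $w$, together with its hub. The assigned wire patches lie in no hub, and hence on no other wire. The sites thus receive disjoint connected families of bounded internal diameter, and the families of adjacent sites share a pose.

Now work in $Mv+\{0,\dots,M-1\}^3$, with relative coordinates. For $1\le k\le K$, let $\mathcal C_{v,k}$ collect the families of sites with at least two coordinates equal to $2k$. These sites form a cross of three lines. The crosses are disjoint, and each continues into the adjacent cubes.

Let $\mathcal C_{v,0}$ collect the families of sites with first coordinate 0, other than the points $(0,2k,2k)$, $1\le k\le K$. This punctured square is connected, disjoint from every cross, and adjacent to every cross. ∎

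## B Proof of Lemma 4

### B.1 The paths

For distinct $u,v\in\mathbb B$, let $T=|u-v|_\infty$. Use the first coordinate that attains this maximum as the direction of travel, and write $\perp$ for the other two coordinates. With the tent function $\phi(x)=(1-|x|)_+$, define
$$\xi(m)=\sum_{j\ge0}\sum_i7^j\,V_{j,i}\,\phi(8^{-j}m-i).$$
The sum includes only tents supported in $[0,T]$. The $V_{j,i}$ are independent and uniform on $\{0,1,2,3\}^2$. Each coordinate of $\xi$ is 24-Lipschitz and vanishes at $0$ and $T$.

For $m=0,\dots,T$, the $m$th *waypoint* lies $m$ steps from $u$ in the direction of travel. Its transverse coordinates are
$$\big\lfloor u_\perp+(m/T)(v_\perp-u_\perp)+\xi(m)\big\rfloor,$$
folded into $\{0,\dots,S-1\}$ by reflection. Folding is 1-Lipschitz, and is at most $C$-to-one on intervals of length $O(S)$.

Join consecutive waypoints by an L-shaped transverse path followed by one forward step. This gives a self-avoiding path $\gamma_{uv}$ from $u$ to $v$. It has at most $C$ sites in each transverse plane, all within $C$ of that plane's waypoint.

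Let $\gamma,\gamma'$ be independent such paths, with endpoints uniform among distinct pairs in $A\cup B$. Let $N=|\gamma\cap\gamma'|$. We claim that
$$\mathbb P(N>0)\le C/\ell,\qquad\mathbb Ee^{cN}\le C.\tag{7}$$

For the first bound, fix $v-u$, $\xi$ and $m$. The unfolded waypoint is a translate of $u$, so only $C$ choices of $u$ bring the waypoint within $C$ of a given site. There are $O(\ell^3)$ differences and $O(\ell)$ times. Thus each site lies on $\gamma$ with probability at most $C\ell^{-2}$. The bound follows because $|\gamma'|\le C\ell$.

For the second bound, fix $\gamma'$ and the endpoints of $\gamma$. Let $0\le m'<m\le T/2$, and condition on the variables whose tents do not vanish on $[0,m']$. We first show that waypoint $m$ takes any given value with conditional probability at most $C(m-m')^{-4/3}$.

We may assume $m-m'\ge2$. Let $j_0$ be the largest integer with $2\cdot8^{j_0}\le m-m'$. For each $j\le j_0$, choose a level-$j$ tent with value at least $1/2$ at $m$. It is supported in $(m',T]$. Condition on all other variables as well. Since
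$$\tfrac127^j-3\sum_{i<j}7^i=\tfrac12,$$
the two coordinates of $\xi(m)$ are independent, and each is uniform on $4^{j_0+1}$ values separated by at least $1/2$. The probability is therefore at most $C16^{-j_0}\le C(m-m')^{-4/3}$.

Let $\Gamma$ be the $C$-neighborhood of $\gamma'$. It has at most $CR$ sites in any ball of radius $R\ge1$. Waypoint $m$ is within $C(m-m')$ of waypoint $m'$, and its position determines $m$. So the conditional expected number of waypoints in $\Gamma$ during $(m',T/2]$ is at most
$$C\sum_{R\text{ dyadic}}R\cdot R^{-4/3}\le C_3.$$
Let $N_1$ count the waypoints in $\Gamma$ during $[1,T/2]$. Successive conditioning gives $\mathbb E\binom{N_1}{j}\le C_3^j$, and hence $\mathbb E(1+1/(2C_3))^{N_1}\le2$. The same argument, run backwards from $T$, bounds the count $N_2$ for the second half. As $N\le C(N_1+N_2+1)$, Cauchy–Schwarz proves (7).

### B.2 The estimator

Fix a shared pose for each pair of adjacent cells with index $k$. Along $\gamma=\gamma_{uv}$, multiply the matrices of the cells $\mathcal C_{w,k}$, $w\in\gamma$, passing from $\pi_{u,k}$ to $\pi_{v,k}$ through these shared poses. Call the product $Z_\gamma$. Let $D_\gamma$ be $2\ell^{-2}$ times the corner entry of
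$$\rho(-d_{u,k},I)\,Z_\gamma\,\rho(d_{v,k},I).$$
No cell is repeated, so $\mathbb E[D_\gamma\mid\mathcal F_0]=|y_u^k-y_v^k|^2/\ell^2$. By (3), the estimate
$$X^k_{AB}=-\frac12\sum_{u\ne v}\omega_u\omega_v\,\mathbb E_\xi D_{\gamma_{uv}}$$
has the required conditional mean. Here $\mathbb E_\xi$ averages over the path alone.

This average can be computed exactly. The factors belonging to plane $m$ depend only on $\xi(m)$ and $\xi(m+1)$. These involve $O(\log T)$ variables, each with 16 values and each active on an interval of times. Dynamic programming over the active variables takes time $T^{O(1)}$.

To bound the variance, condition on $\mathcal F_0$ and conjugate all matrices by $\operatorname{diag}(1,\ell I,\ell^2)$. This measures lengths in units of $\ell$. It does not increase the errors $\zeta_w$ of the cell matrices. Each true cell matrix now has operator norm at most $1+C/\ell$, and the two end factors are bounded.

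Given the data of the cells in $\gamma\cap\gamma'$, the variables $D_\gamma$ and $D_{\gamma'}$ are independent. Their conditional means are obtained by replacing all other cell matrices with the true ones. There are at most $C\ell$ factors, so each conditional mean differs from its expectation by at most
$$C\Big(\prod_{w\in\gamma\cap\gamma'}(1+\zeta_w)-1\Big).$$
This has $L^2$ norm at most $C((1+C\nu)^N-1)$. Therefore $|\operatorname{Cov}(D_\gamma,D_{\gamma'})|\le C\nu^2N^2e^{C\nu N}$. For small $\nu_0$, Hölder's inequality and (7) give
$$\operatorname{Var}[X^k_{AB}\mid\mathcal F_0]\le C\nu^2\,\mathbb P(N>0)^{4/5}\big(\mathbb E[N^{10}e^{5C\nu N}]\big)^{1/5}\le C\nu^2\ell^{-4/5}.\qquad∎$$

## C Proof of Lemma 5

We first show that $H$ is insensitive to each individual distance. We then show that $f$ is nearly exact on noiseless input, and finally analyze its polar form.

### C.1 Rigidity of the window

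**Lemma 9.** *Suppose $\hat p$ is within $1/2$ of an isometric copy of $p$ at every index. Then $\ker J$ consists of the infinitesimal rigid motions, $\|J^\dagger\|\le Cb^4$, and*
$$|DH(\hat p)u|\le Cb^{-3/2}|Ju|\quad\text{for all }u.\tag{8}$$

*Proof.* Let $s_a$ be the norm of the entries of $Ju$ within a large constant distance of the index $a$. Then $\sum_as_a^2\le C|Ju|^2$. By (F3), $u$ is within $Cs_a$ of an infinitesimal rigid motion $\psi_a$ on a block containing $a$.

Blocks differing by a unit shift share a thick cloud. So by (F1), if $|a-a'|\le C$, the linear part of $\psi_a-\psi_{a'}$ and its values near $\hat p_a$ are at most $Cs_a$. Summing along index paths of length at most $Cb$ shows that $u$ is pointwise within $Cb^2|Ju|$ of a single infinitesimal rigid motion. As $|W|\le Cb^3$, the first two claims follow.

For $a,a'\in A\cup B$, put $x_j=\hat p_a+(j/b)(\hat p_{a'}-\hat p_a)$ for $0\le j\le b$. By (G), there are $a_j\in W$ with $|\hat p_{a_j}-x_j|\le C$, $a_0=a$ and $a_b=a'$. The component of an infinitesimal rigid motion along a line is constant on that line. Telescoping over the $\psi_{a_j}$ therefore gives
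$$|\langle\hat p_a-\hat p_{a'},u_a-u_{a'}\rangle|\le Cb\sum_{j=0}^bs_{a_j}.$$

Take $a,a'$ independent and uniform. One endpoint has weight at least $1/2$ in $x_j$. Given the other, only $C$ of its $2b^3$ values put $x_j$ in a given ball of constant radius. Thus $a_j$ takes any given value with probability at most $Cb^{-3}$. Writing $H$ as a double sum as in (3), we obtain
$$|DH(\hat p)u|\le Cb^{-2}\cdot b\cdot b\cdot b^{-3}\sum_as_a\le Cb^{-3/2}|Ju|.\qquad∎$$

### C.2 The pilot and the polynomial

Write $\theta=\Phi(p)$ and $\mu_*=\max_X(\mu+\beta_X)$. Then
$$\mu_*\le\varepsilon,\qquad\mu_*\le\mu+Cb^{3/2}\bar\beta.\tag{9}$$
Below, $m_1$ and $m_2$ are absolute exponents that do not depend on $m_0$. We take $m_0$ sufficiently large in terms of them.

Let $\eta$ be the largest error among the medians. A median errs by more than $x$ only if at least 20 of its arguments do. So $\mathbb P(\eta>x)\le Cb^3(\mu_*/x)^{40}$. Call the pilot *good* if $\eta\le b^{-m_0/2}$. Since $\mu_*\le b^{-m_0}$,
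$$\mathbb E\eta^{20}\le Cb^3\mu_*^{20},\qquad\mathbb P(\text{pilot not good})\le Cb^3\mu_*^{20}.\tag{10}$$

The alignment tree has depth at most $Cb$. By (F1), (F2) and (F4), the pilot is pointwise within $Cb^2\eta$ of an isometric copy of $p$. A good pilot therefore satisfies the hypothesis of Lemma 9 and passes the test in step 2.

Suppose the pilot is good. Let $gp$ be the isometric copy of $p$ nearest to $\hat p$ in Euclidean norm, and put $u=gp-\hat p$. Then $|u|\le Cb^4\eta$. Optimality of $g$ gives $\sum_au_a=0$ and $\sum_a\hat p_a\times u_a=0$, so $u\perp\ker J$. Since $\theta=\Phi(\hat p)+Ju+\Phi(u)$, we have
$$u=J^\dagger\big(\theta-\Phi(\hat p)-\Phi(u)\big).$$
Hence $|U_{j+1}(\theta)-u|\le Cb^4(|U_j(\theta)|+|u|)\,|U_j(\theta)-u|$. Induction gives $|U_j(\theta)-u|\le(Cb^8\eta)^j|u|$, and so
$$|f(\theta)-H(p)|\le C(b^8\eta)^{10}.\tag{11}$$

For any pilot that passes the test, expand
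$$f(\theta+Y)=f(\theta)+\langle w,Y\rangle+\sum_{j=2}^df_j(Y,\dots,Y),$$
with the $f_j$ symmetric and multilinear. The quadratic maps $\Phi$ and $H$ have bounded norms. The test ensures $H(\hat p)\le C$, $\|J^\dagger\|\le Cb^4$ and $|\theta-\Phi(\hat p)|\le Cb^{3/2}$. Since $f$ is built from nine iterations, all coefficients in this expansion have norm at most $Cb^{m_1}$.

The derivative of $f$ at $\Phi(\hat p)$ is $DH(\hat p)J^\dagger$. For a good pilot we have $|\theta-\Phi(\hat p)|\le Cb^4\eta$, so (8) gives
$$|w|\le Cb^{-3/2}+Cb^{m_1+4}\eta\le Cb^{-3/2}.\tag{12}$$

### C.3 Finishing the proof

The errors $Y^i=X^i-\theta$ are independent of each other and of the pilot. They satisfy $|\mathbb EY^i|\le Cb^{3/2}\bar\beta$ and $\|Y^i\|_{L^2}\le Cb^{3/2}\mu_*\le1$. With $\bar Y$ their average, the polar form is
$$\hat f=f(\theta)+\langle w,\bar Y\rangle+\sum_{j=2}^d\binom dj^{-1}\sum_{|I|=j}f_j(Y^i:i\in I).\tag{13}$$

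Fix a good pilot. By (12), the linear term has mean at most $C\bar\beta$ in absolute value. By locality, its variance is at most
$$C\sum_Xw_X^2(\mu+\beta_X)^2\le C(b^{-3}\mu^2+\bar\beta^2),$$
where $w_X$ is the coordinate of $w$ that multiplies the entry $X$. By independence, the higher terms have mean at most $Cb^{m_1+3}\varepsilon\bar\beta\le C\bar\beta$ in absolute value. Their $L^2$ norm is at most $Cb^{m_1+3}\varepsilon\mu_*\le Cb^{-3/2}\mu_*$.

For any other pilot, the error of the output has conditional $L^2$ norm at most $Cb^{m_1}$, by (13) or by step 2. By (10), these pilots and the remainder (11) together contribute at most
$$Cb^{m_2}\mu_*^{10}\le C\varepsilon^7b^{-3/2}\mu_*$$
in $L^2$, and hence also to the bias. Adding the contributions and using (9) proves Lemma 5. ∎

## D Proof of Theorem 8

In this appendix, $\|\cdot\|_p$ is the $\ell^p$ norm of a field on sites or edges, with sums divided by $n$. Implied constants depend on $k$ and $\delta$. The notation $o(1)$ denotes a quantity that can be made arbitrarily small by taking $\epsilon_0$ and $\sigma$ small, and then $s$ large.

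### D.1 Linearizing the estimate

Put $W_i=\hat R_iR_i^{\mathsf T}=I+A_i$ and $u_i=\hat t_i-t_i$. For $e=(i,j)$ with $j=i+e_a$, put $N_e=R_i\tilde R_{ij}R_j^{\mathsf T}$ and $\eta_e=R_i\tilde t_{ij}-e_a$. These are independent Langevin and Gaussian variables. Define the $3\times4$ matrices
$$\xi_e=\big(\sqrt k(N_e-I),\ \eta_e\big),\qquad\mathcal A(A,u)_e=\big(\sqrt k(A_j-A_i),\ u_j-u_i-A_ie_a\big).$$
The cost (6) equals $n\tau\|\mathcal A(A,u)-W\xi\|_2^2$, where $(W\xi)_e=W_i\xi_e$.

We use the rigidity theorem of Friesecke, James and Müller [19, Theorem 3.1]. For an $H^1$ map $y$ on a cube, it gives $G\in\mathrm{SO}(3)$ with $\int|\nabla y-G|^2\le C\int\operatorname{dist}^2(\nabla y,\mathrm{SO}(3))$. By scaling, $C$ does not depend on the size of the cube.

Apply this to the trilinear interpolant of $t+u$. In each unit cell, its gradient differs from $W_i$, for any corner $i$, by at most $C$ times the entries of $\mathcal A$ on that cell. Thus, for every rotation field $W$ and every $u$,
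$$\min_{G\in\mathrm{SO}(3)}\|W-G\|_2\le C\|\mathcal A(W-I,u)\|_2.\tag{14}$$
Linearizing gives $\|\omega\|_2\le C\|\mathcal A(\omega,u)\|_2$ for skew fields $\omega$ with mean zero.

Let $(\omega,v)$ minimize the norm of $r=\mathcal A(\omega,v)-\xi$ over skew fields $\omega$ and vector fields $v$. A constant $\omega$ can be compensated by $v$, so we take $\omega$ to have mean zero. The solution depends only on the $\eta_e$ and the skew parts of the $\sqrt kN_e$. In orthonormal coordinates, these variables are centered and uncorrelated, with variances $(1+o(1))\sigma^2$ and fourth moments $O(\sigma^4)$.

Each coordinate of $\omega$ and of $\mathcal A(\omega,v)$ is a linear form of bounded norm in these variables. By independence across edges and Markov's inequality, with probability at least $1-\delta/2$,
$$\|\xi\|_4+\|\omega\|_4+\|r\|_4=O(\sigma).$$
We work on this event.

The configuration $W=\exp\omega$, $u=v$ has residual norm $\|r\|_2+O(\sigma^2)$. The estimate $\hat x$ therefore has squared residual norm at most $(1+\epsilon_0)\|r\|_2^2+O(\sigma^3)$. In particular, $\|\mathcal A(A,u)\|_2=O(\sigma)$. By (14), after a global rotation of $\hat x$ we have $\|A\|_2=O(\sigma)$.

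The field $A$ is bounded, so $\|A\|_4=O(\sigma^{1/2})$ and $\|A\xi\|_2=O(\sigma^{3/2})$. Its symmetric part is $-A^{\mathsf T}A/2$, which has $\ell^{4/3}$ norm $O(\sigma^{3/2})$. The residual $r$ is orthogonal to $\mathcal A(\omega',v')$ for every skew $\omega'$ and every $v'$. Hölder's inequality now gives
$$\|\mathcal A(A,u)-W\xi\|_2^2=\|r\|_2^2+\|\mathcal A(A-\omega,u-v)\|_2^2+O(\sigma^{5/2}).$$
Hence $\|\mathcal A(A-\omega,u-v)\|_2=o(\sigma)$.

The rotation field $W\exp(-\omega)$ differs from $I+A-\omega$ by $O(\sigma^{3/2})$ in $\ell^2$. Applying (14) to it shows that, after one more global rotation,
$$\|A-\omega\|_2=o(\sigma).\tag{15}$$

### D.2 Computing the dilation

The translations are optimal, so the translational residual is orthogonal to every discrete gradient. Use the gradient field $\chi_ee_a$, where $\chi_e=i_a(s-i_a)/s^2$. Sum by parts, and use $\langle e_a,A_ie_a\rangle=-|A_ie_a|^2/2$. With $\bar t$ the center of the cube, this gives
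$$\frac{\sum_i\langle u_i,t_i-\bar t\rangle}{\sum_i|t_i-\bar t|^2}=\frac{\sum_e\chi_e\big[-\tfrac12|A_ie_a|^2+\langle e_a,A_i\eta_e\rangle+\langle e_a,\eta_e\rangle\big]}{\sum_e\chi_e}.\tag{16}$$
Here $\sum_e\chi_e$ is of order $n$. By (15), replacing $A$ by $\omega$ changes the right side by $o(\sigma^2)$. The resulting expression has variance $O(\sigma^2/n)$, so it remains to find its mean.

Let $(T\omega)_e=\omega_ie_a$. Let $\Pi$ be the orthogonal projection onto the cycle space, and let $L$ be the graph Laplacian. On skew fields, put $B=kL+T^{\mathsf T}\Pi T$. By the linearized form of (14), the nonzero spectrum of $B$ lies in a fixed interval $[c,C]$. The normal equations give
$$\operatorname{Cov}(\omega)=\sigma^2(B^\dagger+o(1)),\qquad\mathbb E[\omega\eta^{\mathsf T}]=-\sigma^2B^\dagger T^{\mathsf T}\Pi.$$
So the bracket in (16), with $\omega$ in place of $A$, has mean
$$\sigma^2\operatorname{tr}\big[TB^\dagger T^{\mathsf T}(\Pi-\tfrac12I)\big]_{ee}+o(\sigma^2).\tag{17}$$

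Recenter at an edge whose distance from the boundary tends to infinity. Then $\Pi$ converges strongly to the projection onto the closed span of the finite cycles of $\mathbb Z^3$. The operators $T$ and $B$ also converge strongly. So does $B^\dagger$, which is a fixed continuous function of $B$. Hence, for all but a vanishing fraction of edges, we may evaluate (17) on $\mathbb Z^3$ by Fourier transform.

On $\mathbb Z^3$ we have $T^{\mathsf T}T=I$. At frequency $\vartheta$, put $d=(e^{-\mathrm i\vartheta_a}-1)_a$, so that $L$ has symbol $|d|^2$. If $\omega$ is the matrix of the cross product with $w\in\mathbb C^3$, then $|\omega|^2=2|w|^2$ and
$$|\Pi T\omega|^2=2|w|^2-\frac{|w\times d|^2}{|d|^2}=|w|^2+\frac{|\langle w,d\rangle|^2}{|d|^2}.$$
The symbol of $T^{\mathsf T}\Pi T$ thus has eigenvalues $1,\frac12,\frac12$. The symbol of $B^{-1}(T^{\mathsf T}\Pi T-\frac12I)$ therefore has trace $\frac12(1+k|d|^2)^{-1}$. The three edge directions contribute equally, so (17) equals $\alpha+o(\sigma^2)$.

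By Chebyshev's inequality, with total probability at least $1-\delta$, the ratio (16) is $(1+o(1))\alpha$. By Cauchy–Schwarz, the root mean square radius of $\hat t$ about its centroid is then at least $1+(1+o(1))\alpha$ times that of $t$, which is $\frac12\sqrt{s^2-1}$. This radius is invariant under rigid motions and is 1-Lipschitz for $\|\cdot\|_2$. The theorem follows. ∎
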